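\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}[thm]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}

\title{The Replica Formula Below the Fluctuation Scale and Phase Coexistence in Bayesian Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
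We determine the fluctuations of the Bayes-optimal linear model with a Gaussian design and a product prior in the proportional regime, including at its first-order phase transitions. The results hold for every compactly supported prior, every aspect ratio and every noise level. After centering by the replica formula and dividing by $\sqrt p$, the information density converges in law to the minimum of an explicit Gaussian vector, which has one coordinate for each global minimizer of the replica-symmetric potential. The posterior concentrates on the single phase that attains this minimum. It follows that a first-order transition has a critical window of order $\sqrt p$ observations. When two phases coexist, the Bayes risk and the optimal probability of accurate recovery cross this window along an explicit Gaussian distribution function. At its center, the Bayes risk converges to the midpoint of its two one-sided limits, and the replica formula overestimates the mutual information by an explicit multiple of $\sqrt p$. The proof transfers fluctuations from the normal means model to the linear model, and it applies also to non-product priors that are uniform on a group orbit.
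\end{abstract}

\section{Introduction}

The replica formula describes Bayesian linear regression when the sample size $n$ and the dimension $p$ are comparable. It expresses the mutual information per coordinate as the minimum of a scalar potential, and the Bayes risk as a function of the minimizer. Tanaka \cite{tanaka} and Guo and Verd\'u \cite{guoverdu} predicted the formula. For Gaussian designs and product priors, it was proved by Reeves and Pfister \cite{reeves} and by Barbier, Macris, Dia and Krzakala \cite{bmdk}; see also \cite{bkmmz,korada}.

For many priors, the potential has two global minimizers along a curve in the parameter plane, and the Bayes risk jumps across this curve. Such a first-order transition is the information-theoretic threshold for accurate recovery. The replica formula locates the threshold, but it says neither how wide the transition is nor what the posterior looks like there. The known formulas for the Bayes risk exclude these points, as do general results on overlap concentration, which require differentiability of the limiting free energy \cite{chenissa}. At such a point the competing phases have equal free energies to order $p$. To decide between them, one needs the joint law of these free energies with an error smaller than their fluctuations.

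Our starting point is the work of Liu and Yu \cite{liuyu}, who obtained accuracy below the fluctuation scale for the spherical prior. Strengthening the Thouless--Anderson--Palmer (TAP) formula of Qiu and Sen \cite{qiusen}, they showed at every temperature that the log-partition function is within $O_P(1)$ of the TAP optimum, although each fluctuates on the scale $\sqrt p$. They also placed the posterior on a shell of asymptotically deterministic radius. Their proof conditions a Gaussian prior on its radius, and their model has only one phase. They raised the problem of finding quantitative all-temperature results for other priors, where this reduction is unavailable.

Limit laws for free energies are known in several related settings. These include linear channels with Gaussian inputs \cite{hoydis}, spin glasses with an external field \cite{cdp,guerratoninelli}, spiked matrices below the reconstruction threshold \cite{ekj}, and symmetric perceptrons \cite{dghl}. Selection of a phase by the smallest of several Gaussian variables is known for random-field Curie--Weiss models \cite{amaro,kulske}. There the disorder acts on single sites, so the free energy of each phase is essentially a sum of independent variables. Gaussian scaling windows also occur in iterative erasure decoding \cite{amru}. We know of no corresponding result at the information-theoretic transition of an inference model with dense random interactions. This paper proves one for the linear model.

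\subsection{Problem setup and notation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_{L^2}$ for the $L^2$ norm of a random variable. The standard normal distribution function is $\Phi$. Logarithms are natural. The constants $c,C>0$ can differ between occurrences.

Let $\pi$ be a probability measure on $\R$ that is not a point mass. The data are $X$ and
\begin{align*}
Y=X\beta^\star+W,
\end{align*}
where $X\in\R^{n\times p}$ has i.i.d.\ $N(0,1/n)$ entries, $\beta^\star\sim\pi^{\otimes p}$, $W\sim N(0,\Delta I_n)$, and these three objects are independent. We fix $\alpha,\Delta>0$ and $\theta\in\R$, and let
\begin{align}
\frac np=\alpha+\frac{\theta}{\sqrt p}+o(p^{-1/2}). \label{eq:window}
\end{align}
The partition function and the information density are
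\begin{align*}
Z_p:=\int\exp\Bigl\{-\frac{\|Y-X\beta\|^2}{2\Delta}\Bigr\}\,\pi^{\otimes p}(d\beta),
\qquad
\imath_p:=-\frac{\|W\|^2}{2\Delta}-\log Z_p .
\end{align*}
Thus $\E\imath_p=I(\beta^\star;Y\mid X)$. The posterior $\Pi(\cdot\mid X,Y)$ has mean $m_p$ and covariance $\Sigma_p$.

To define the scalar model, let $\beta_0\sim\pi$ and let $B$ be an independent Brownian motion. Put $\hat\beta_t:=\E[\beta_0\mid t\beta_0+B_t]$ and $\mmse(t):=\E(\beta_0-\hat\beta_t)^2$. The scalar information density at signal-to-noise ratio $s/\Delta$ is
\begin{align}
\jmath(s)&:=-\log\int\exp\Bigl\{-(\beta_0-b)B_{s/\Delta}-\frac{s}{2\Delta}(\beta_0-b)^2\Bigr\}\,\pi(db)\nonumber\\
&\phantom{:}=\int_0^{s/\Delta}(\beta_0-\hat\beta_t)\,dB_t+\frac12\int_0^{s/\Delta}(\beta_0-\hat\beta_t)^2\,dt, \label{eq:scalar}
\end{align}
where the second line is It\^o's formula. Set
\begin{align*}
\psi(s):=s-1-\log s,\qquad i_{\RS}(s):=\E\jmath(s)+\frac\alpha2\psi(s),\qquad i_\star:=\min_{s>0}i_{\RS}(s).
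\end{align*}
Let $\cS$ be the set of global minimizers of $i_{\RS}$. We call its elements \emph{phases}. Stationarity shows that $\cS\subset(0,1)$ and that every phase satisfies
\begin{align}
\mmse(s/\Delta)=E(s):=\alpha\Delta\Bigl(\frac1s-1\Bigr). \label{eq:stationary}
\end{align}

\begin{assump}\label{assump}
The prior $\pi$ has a finite fourth moment, and $\cS$ is finite.
\end{assump}

Lemma~\ref{lem:scalar} in Appendix~\ref{app:aux} verifies this assumption at every $(\alpha,\Delta)$ when $\pi$ has compact support. It also shows that $|\cS|\ge2$ does occur for every finitely supported prior. We assume nothing about the curvature of $i_{\RS}$ or about its other local minima.

\subsection{Contributions and main results}

The replica formula states that $\imath_p/p$ converges to $i_\star$. We go beyond it in three ways.
\begin{itemize}
\item \emph{A limit law at every temperature.} We find the limit of $(\imath_p-pi_\star)/\sqrt p$. Each phase fluctuates with the variance of the scalar information density. The covariance between two phases has an extra term that is absent from the scalar model.
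\item \emph{The critical window and the posterior inside it.} At coexistence the posterior is asymptotically carried by one phase, which depends on the sample. We compute the probability of each phase. This gives the limit of the Bayes risk at the parameters excluded from earlier formulas.
\item \emph{A transfer principle for non-product priors.} Both results follow from a theorem that needs no independence between the coordinates of the signal.
\end{itemize}

The proof adds a normal means observation of the signal. The mutual information then approximately solves a Hamilton--Jacobi equation, in the spirit of Mourrat \cite{mourrat} and of the adaptive interpolation of Barbier and Macris \cite{barbiermacris}. A first-order transition is a shock, at which one characteristic arrives from each phase. Every point of a characteristic is itself a Bayes-optimal model, so no restricted partition function is needed. We prove an overlap estimate that remains useful up to a distance of order $p^{-1/2}$ from the shock. With it we transport the joint characteristic function of the phases, as Guerra and Toninelli \cite{guerratoninelli} did for a single high-temperature phase. Over the remaining distance, the rescaled information density converges to a random solution of the same equation, which the Hopf--Lax formula identifies.

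\begin{thm}[Replica formula below the fluctuation scale]\label{thm:main}
Suppose that Assumption~\ref{assump} and \eqref{eq:window} hold. There is a Gaussian vector $((\Gamma_s)_{s\in\cS},N)$ with $\E\Gamma_s=\frac\theta2\psi(s)$, $\E N=0$, and
\begin{gather}
\Cov(\Gamma_s,\Gamma_t)=\Cov\bigl(\jmath(s),\jmath(t)\bigr)+\frac\alpha2(1-t)\Bigl(1-\frac st\Bigr)\qquad(s\le t), \label{eq:cov}\\
\Cov(\Gamma_s,N)=-\frac\alpha2(1-s),\qquad \Var N=\frac\alpha2, \label{eq:covN}
\end{gather}
such that
\begin{align}
\left(\frac{\imath_p-pi_\star}{\sqrt p},\ \frac{\|W\|^2/\Delta-n}{2\sqrt p}\right)\xrightarrow{d}\Bigl(\min_{s\in\cS}\Gamma_s,\ N\Bigr). \label{eq:main}
\end{align}
Moreover,
\begin{align}
I(\beta^\star;Y\mid X)=pi_\star+\sqrt p\;\E\min_{s\in\cS}\Gamma_s+o(\sqrt p). \label{eq:mean}
\end{align}
\end{thm}

In particular, $(\log Z_p+pi_\star+n/2)/\sqrt p$ converges in law to $-N-\min_s\Gamma_s$. When $\cS=\{s\}$, this limit is Gaussian with variance $\Var\jmath(s)+\alpha(s-\frac12)$.

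By \eqref{eq:covN}, $\Cov(\Gamma_s-\Gamma_t,N)\ne0$ for $s\neq t$. Hence
\begin{align*}
\kappa:=\operatorname*{arg\,min}_{s\in\cS}\Gamma_s
\end{align*}
is almost surely unique. The second result identifies $\kappa$ as the phase of the posterior.

\begin{thm}[Phase selection and posterior geometry]\label{thm:geometry}
Under the assumptions of Theorem~\ref{thm:main}, jointly with \eqref{eq:main},
\begin{align}
\frac1p\Bigl(\|\beta^\star-m_p\|^2,\ \Tr\Sigma_p,\ \|\Sigma_p\|_F\Bigr)\xrightarrow{d}\bigl(E(\kappa),\,E(\kappa),\,0\bigr). \label{eq:geometry}
\end{align}
The Bayes risk $\frac1p\E\|\beta^\star-m_p\|^2$ converges to $\E E(\kappa)$. For every $\varepsilon>0$,
\begin{align}
\Pi\Bigl(\bigl|\,\|\beta-m_p\|^2-\Tr\Sigma_p\bigr|\le\varepsilon p\Bigm|X,Y\Bigr)\xrightarrow{\PP}1. \label{eq:shell}
\end{align}
For every $d\notin E(\cS)$, with the supremum taken over all estimators,
\begin{align}
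\sup_{\hat\beta}\PP\bigl(\|\hat\beta(X,Y)-\beta^\star\|^2\le dp\bigr)\longrightarrow\PP\bigl(E(\kappa)<d\bigr). \label{eq:success}
\end{align}
\end{thm}

The posterior therefore lies on one thin shell, as it does for the spherical prior \cite{liuyu}. At coexistence, however, the radius of the shell stays random in the limit. For two phases, Theorems~\ref{thm:main} and~\ref{thm:geometry} take the following form.

\begin{cor}[Critical window]\label{cor:window}
Suppose in addition that $\cS=\{s_1,s_2\}$ with $s_1<s_2$. Then
\begin{align*}
\nu^2:=\Var\bigl(\jmath(s_2)-\jmath(s_1)\bigr)-\alpha(1-s_2)\Bigl(1-\frac{s_1}{s_2}\Bigr)\ge\frac\alpha2(s_2-s_1)^2 .
\end{align*}
For every $d\in(E(s_2),E(s_1))$, the optimal probability in \eqref{eq:success} converges to
\begin{align*}
P(\theta):=\Phi\left(\frac{\psi(s_1)-\psi(s_2)}{2\nu}\,\theta\right),
\end{align*}
and the Bayes risk converges to $P(\theta)E(s_2)+(1-P(\theta))E(s_1)$. At $\theta=0$, the limiting risk is $\frac12(E(s_1)+E(s_2))$, and
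\begin{align*}
I(\beta^\star;Y\mid X)=pi_\star-\nu\sqrt{\frac{p}{2\pi}}+o(\sqrt p).
\end{align*}
\end{cor}

We state the transfer principle in normalized variables. Let $u\in\R^p$ have an arbitrary law $\mu$. Independently, let $G\in\R^{n\times p}$ and $w\in\R^n$ be standard Gaussian, and let $B$ now be a Brownian motion in $\R^p$. For $\tau,\gamma\ge0$, the \emph{model $(\tau,\gamma)$} has the observations
\begin{align*}
G,\qquad \sqrt\tau\,Gu+w,\qquad \sqrt n\,\gamma u+B_\gamma .
\end{align*}
Its information density is
\begin{align}
\imath(\tau,\gamma)&:=-\log\int\exp\{-\cH_{\tau,\gamma}(u-u')\}\,\mu(du'), \label{eq:density}\\
\cH_{\tau,\gamma}(v)&:=\sqrt\tau\langle w,Gv\rangle+\frac\tau2\|Gv\|^2+\sqrt n\langle B_\gamma,v\rangle+\frac{n\gamma}2\|v\|^2. \nonumber
\end{align}
The model $(1,0)$ is the linear model, with $u=\beta^\star/\sqrt{n\Delta}$, and $(0,\gamma)$ is the normal means model. Put
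\begin{align*}
I(\tau,\gamma):=\E\imath(\tau,\gamma),\qquad V_n(s):=I(0,s)+\frac n2\psi(s),\qquad \chi_n:=\frac{\|w\|^2-n}{2\sqrt n}.
\end{align*}
We call $\mu$ \emph{$M$-homogeneous} if $p\le Mn$, if $\|u\|^2\le M$ almost surely, and if
\begin{align}
\Var\bigl(\E[\imath(\tau,\gamma)\mid u]\bigr)\le Mn^{4/5}\qquad\text{for all }(\tau,\gamma)\in[0,2]\times[0,5]. \label{eq:homogeneous}
\end{align}
By rotational invariance, the variance in \eqref{eq:homogeneous} vanishes when $\mu$ is uniform on an orbit of a compact group of orthogonal matrices. Examples are a sphere, the permutations of a fixed vector, and a binary linear code written with signs.

\begin{thm}[Transfer from the normal means model]\label{thm:transfer}
\textup{(a)} For every $M$-homogeneous prior, with $C=C(M)$,
\begin{align*}
-C\sqrt n\le I(1,0)-\min_{s>0}V_n(s)\le\frac12+\frac14\log n .
\end{align*}
\textup{(b)} Consider a sequence of $M$-homogeneous priors with $n\to\infty$. Suppose that there are numbers $\ell_n$ and a nonempty finite set $\cS\subset(0,1)$ such that:
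\begin{enumerate}
\item[\textup{(i)}] the vector $n^{-1/2}\bigl(\imath(0,s)+\frac n2\psi(s)-\ell_n\bigr)_{s\in\cS}$ converges in law to a Gaussian vector with means $b_s$ and covariances $K_{st}$;
\item[\textup{(ii)}] $V_n(t)\ge V_n(s)-M\sqrt{n|t-s|}-Mn^{2/5}$ for all $s\in\cS$ and $t\in(0,2]$;
\item[\textup{(iii)}] $\liminf_n n^{-1}\inf\{V_n(t)-\ell_n:\ t\in(0,2],\ \dist(t,\cS)\ge\varepsilon\}>0$ for every $\varepsilon>0$.
\end{enumerate}
Then there is a Gaussian vector $((\Lambda_s)_{s\in\cS},\chi)$ with $\E\Lambda_s=b_s$, $\E\chi=0$, $\Var\chi=\frac12$, and
\begin{align}
\Cov(\Lambda_s,\Lambda_t)=K_{st}+\frac12(1-t)\Bigl(1-\frac st\Bigr)\quad(s\le t),\qquad \Cov(\Lambda_s,\chi)=-\frac{1-s}2, \label{eq:covtransfer}
\end{align}
such that, in finite-dimensional distributions in $x\in\R$ and jointly with $\chi_n\to\chi$,
\begin{align}
\frac{\imath(1+x/\sqrt n,\,0)-\ell_n}{\sqrt n}\xrightarrow{d}\min_{s\in\cS}\Bigl\{\Lambda_s+\frac{1-s}2\,x\Bigr\}. \label{eq:process}
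\end{align}
\end{thm}

Conditions (i)--(iii) involve only the normal means model. A product prior becomes homogeneous after conditioning on a histogram of the coordinates. This step takes the place of the radial conditioning in \cite{liuyu}.

\subsection{Future directions}

Our results cover a degenerate minimizer of $i_{\RS}$, such as the endpoint of a coexistence curve, but they do not resolve the finer fluctuations of the loss there. By analogy with \cite{amaro}, we expect $\|\beta^\star-m_p\|^2/p$ to fluctuate on the scale $p^{-1/6}$ at a quartic minimum. Our error bounds are too weak to prove this.

We also make no claim about the TAP functional. For product priors, a TAP state approximating the posterior is constructed in \cite{cflm} under a nondegeneracy condition. At coexistence there should be one such state for each phase, with the best of them belonging to $\kappa$. Finally, our integration by parts uses both the Gaussian design and the Gaussian noise. We do not treat other designs or likelihoods.

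\section{The Replica Formula at the Fluctuation Scale}\label{sec:mean}

This section proves Theorem~\ref{thm:transfer}(a), together with estimates that are used again for part (b). In Sections~\ref{sec:mean}--\ref{sec:window} we always assume $p\le Mn$ and $\|u\|^2\le M$. The constants of this section depend only on $M$.

Fix a model $(\tau,\gamma)\in[0,2]\times[0,5]$. Let $u^0:=u$, and let $u^1,u^2,\dots$ be independent draws from the posterior, called replicas. The symbol $\E_\Pi$ averages over the replicas only, while $\E$ averages over everything. Define
\begin{gather*}
v^a:=u-u^a,\qquad w^a:=w+\sqrt\tau\,Gv^a,\\
D_{ab}:=\tfrac12\|u^a-u^b\|^2,\qquad R_{ab}:=\langle v^a,v^b\rangle=D_{0a}+D_{0b}-D_{ab},\qquad Q_{ab}:=\tfrac1n\langle w^a,w^b\rangle .
\end{gather*}
The vector $w^a$ is the residual of $u^a$. By Bayes' rule, the sequence $(u^a,w^a)_{a\ge0}$ is exchangeable. In particular $\|Q_{aa}-1\|_{L^2}\le Cn^{-1/2}$. Also $0\le D_{ab}\le2M$ and $|Q_{ab}|\le\frac12(Q_{aa}+Q_{bb})$.

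Let $m$ and $\Sigma$ be the posterior mean and covariance, let $\bar v:=u-m$, and let $\cE(\tau,\gamma):=\E\|\bar v\|^2\in[0,M]$. We use the standard identities \cite{gsv,payaro}
\begin{align}
\partial_\gamma I=\frac n2\cE,\qquad \partial_\gamma\cE=-n\,\E\|\Sigma\|_F^2 . \label{eq:immse}
\end{align}
Differentiating \eqref{eq:density} gives $\partial_\tau\imath=\frac n{2\tau}\E_\Pi[Q_{11}-Q_{01}]$ and
\begin{equation}\label{eq:gradients}
\begin{gathered}
\nabla_w\imath=\E_\Pi w^1-w=\sqrt\tau\,G\bar v,\qquad \nabla_{B_\gamma}\imath=\sqrt n\,\bar v,\\
\nabla_G\imath=\sqrt\tau\,\E_\Pi\bigl[w^1(v^1)^\top\bigr]=\sqrt\tau\,w\bar v^\top+\tau G(\bar v\bar v^\top+\Sigma).
\end{gathered}
\end{equation}
For $C$ large, the complement of the event $\Omega_n:=\{\|G\|_{\op}^2+\|w\|^2\le Cn\}$ contributes an exponentially small amount to all the moments used below. For an $M$-homogeneous prior, the Gaussian Poincar\'e inequality, \eqref{eq:gradients} and \eqref{eq:homogeneous} therefore give
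\begin{align}
\Var\imath(\tau,\gamma)\le Cn. \label{eq:variance}
\end{align}

\subsection{An Upper Bound for Every Prior}

Define the replica prediction for the model $(\tau,\gamma)$ by
\begin{align*}
I_{\RS}(\tau,\gamma):=\min_{\sigma>0}\Bigl\{I(0,\gamma+\tau\sigma)+\frac n2\psi(\sigma)\Bigr\}.
\end{align*}
By \eqref{eq:immse}, each minimizer has the form $\sigma=1/(1+\tau e)$ with $e\in[0,M]$. The next lemma needs no homogeneity. Its induction resembles Gurvits' proof of the van der Waerden bound \cite{gurvits}.

\begin{lem}\label{lem:upper}
We have $I(\tau,\gamma)\le I_{\RS}(\tau,\gamma)+\frac12+\frac14\log n$.
\end{lem}

\begin{proof}
Let $J_i(t)$ and $\cE_i(t)$ be the mutual information and the mean squared error in the model $(\tau,\gamma+\tau t/n)$ when only the first $i$ rows are observed. Then $J_i'=\tau\cE_i/2$. The next row is independent of the current error, so the Gaussian maximum-entropy bound gives $J_{i+1}\le J_i+\frac12\log(1+\tau\cE_i)$. Set
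\begin{align*}
A_i:=\inf_{t>0}\Bigl\{J_i(t)+\frac t2-\frac{n-i}2\log t\Bigr\}.
\end{align*}
For $i<n$, the infimum is attained at a point where $1+\tau\cE_i(t)=(n-i)/t$. Using the same $t$ in $A_{i+1}$ gives $A_{i+1}\le A_i+\frac12\log(n-i)$. Therefore $I(\tau,\gamma)=A_n\le A_0+\frac12\log n!$. The substitution $t=n\sigma$ shows that $A_0=I_{\RS}(\tau,\gamma)+\frac12(n-n\log n)$. Finally, $\log n!\le n\log n-n+\frac12\log n+1$.
\end{proof}

\subsection{A Sum Rule with a Quadratic Remainder}

For $e\in[0,M]$, write
\begin{align*}
\varrho(e):=\|D_{01}-e\|_{L^2},\qquad \sigma:=\frac1{1+\tau e}.
\end{align*}
We first relate the overlap of the residuals to the distance between replicas.

\begin{lem}\label{lem:overlaps}
For every $e\in[0,M]$,
\begin{align}
\|Q_{01}-\sigma\|_{L^2}&\le C\bigl(\varrho(e)+n^{-1/2}\bigr), \label{eq:QfromD}\\
\|Q_{01}(1+\tau D_{01})-1\|_{L^2}&\le C\bigl(\|Q_{01}-Q_{02}\|_{L^2}+n^{-1/2}\bigr). \label{eq:DfromQ}
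\end{align}
\end{lem}

\begin{proof}
We have $n(Q_{01}-Q_{00})=\sqrt\tau\langle w,Gv^1\rangle$ and $\nabla_G\cH(v^a)=\sqrt\tau\,w^a(v^a)^\top$. If $F=F(Q_{01},D_{01})$ has a bounded derivative $F'$ in its first argument, Gaussian integration by parts in $G$ gives
\begin{align}
\E\bigl[F\,\{Q_{01}-Q_{00}+\tau Q_{01}R_{11}-\tau Q_{02}R_{12}\}\bigr]=\frac\tau n\E[F'Q_{00}R_{11}]=O(n^{-1}). \label{eq:ibp}
\end{align}

First take $F=Q_{01}-\sigma$. Replacing $(Q_{00},R_{11},R_{12})$ by $(1,2e,e)$ changes the expression in braces by at most $C(\varrho(e)+n^{-1/2})$ in $L^2$. The expression then becomes $(1+2\tau e)(Q_{01}-\sigma)-\tau e(Q_{02}-\sigma)$. By the Cauchy--Schwarz inequality, its inner product with $F$ is at least $\|F\|_{L^2}^2$. Hence
\begin{align*}
\|F\|_{L^2}^2\le C\|F\|_{L^2}\bigl(\varrho(e)+n^{-1/2}\bigr)+Cn^{-1},
\end{align*}
which proves \eqref{eq:QfromD}.

Next take $F=Q_{01}(1+\tau D_{01})-1$, and replace $(Q_{00},Q_{02})$ by $(1,Q_{01})$. The change in $L^2$ is bounded by the right side of \eqref{eq:DfromQ}. The expression in braces becomes $F+\tau Q_{01}(D_{12}-D_{02})$. Exchanging the replicas $0$ and $1$ shows that the last term is orthogonal to $F$. We conclude as before.
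\end{proof}

The remainder in the next identity is quadratic in $\varrho(e)$. This is what allows accuracy below the fluctuation scale.

\begin{lem}[Weighted sum rule]\label{lem:sumrule}
Let $\tau>0$ and $e\in[0,M]$. Let $F$ be a complex function of $(u,G,w,B)$ with $|F|\le1$ that is smooth in $(G,w)$, with derivatives of polynomial growth. Then
\begin{align*}
\E[F\,\partial_\tau\imath]
={}&\frac{n\sigma^2}2\,\E\bigl[F\,(\tau e^2+\|\bar v\|^2)\bigr]
+\frac\sigma2\,\E\Bigl[\tau^{-1/2}\bigl\langle\nabla_GF,w^1(v^1)^\top\bigr\rangle-e\langle\nabla_wF,w^1\rangle\Bigr]\\
&+O\bigl(n\varrho(e)^2+1\bigr).
\end{align*}
\end{lem}

\begin{proof}
Write $\partial_\tau\imath=\frac1{2\sqrt\tau}\E_\Pi\langle w^1,Gv^1\rangle$ and integrate by parts in $G$:
\begin{align*}
\E[F\,\partial_\tau\imath]=\frac n2\E\bigl[F\{(1-Q_{11})R_{11}+Q_{12}R_{12}\}\bigr]+\frac1{2\sqrt\tau}\E\bigl\langle\nabla_GF,w^1(v^1)^\top\bigr\rangle .
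\end{align*}
Write instead $\tau\partial_\tau\imath=\frac n2\E_\Pi[Q_{11}-Q_{01}]$ and integrate the term $Q_{01}$ by parts in $w$:
\begin{align*}
\tau\,\E[F\,\partial_\tau\imath]=\frac n2\E\bigl[F\{2Q_{11}-Q_{12}-1\}\bigr]-\frac12\E\langle\nabla_wF,w^1\rangle .
\end{align*}
Add $e$ times the second identity to the first, and multiply by $\sigma$. The expressions in braces combine to
\begin{align*}
e+\sigma(R_{12}-e)+(Q_{12}-\sigma)(R_{12}-e)+(1-Q_{11})(R_{11}-2e).
\end{align*}
By \eqref{eq:QfromD}, the last two terms have $L^1$ norm $O(\varrho(e)^2+n^{-1})$. The first two equal $\sigma(\tau e^2+R_{12})$, and $\E_\Pi R_{12}=\|\bar v\|^2$.
\end{proof}

\subsection{A Minimum Principle}

The concave function $I(\tau,\cdot)$ may have near-corners. The following lemma shows that $D_{01}$ concentrates wherever a parabola nearly touches this function from below.

\begin{lem}[Overlap concentration at a point of contact]\label{lem:concentration}
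Let $\mu$ be $M$-homogeneous. Let $\tau\le2$, $0<2\varepsilon\le\gamma\le3$, $e\in[0,M]$ and $\zeta\ge0$. Suppose that
\begin{align}
I(\tau,\gamma+\delta)\ge I(\tau,\gamma)+\frac n2e\delta-\frac{An\delta^2}\varepsilon-\zeta\qquad\text{for }|\delta|\le\varepsilon. \label{eq:contact}
\end{align}
Then, in the model $(\tau,\gamma)$,
\begin{align*}
\varrho(e)^2\le C(A,M)\left\{(\sqrt n\,\varepsilon)^{-4/3}+\frac{\zeta+n^{2/5}}{n\varepsilon}\right\}.
\end{align*}
\end{lem}

We prove this in Appendix~\ref{app:concentration}. The important feature is that the exponent $4/3$ exceeds one.

For $0\le\tau\le\tau'\le2$ and $e\ge-1/4$, define
\begin{align*}
g_{\tau,\tau'}(e):=\int_\tau^{\tau'}\frac{dt}{(1+te)^2},\qquad k_{\tau,\tau'}(e):=\frac12\int_\tau^{\tau'}\frac{te^2\,dt}{(1+te)^2}.
\end{align*}
These are the displacement in $\gamma$ and the cost along a characteristic. Direct computation gives
\begin{align}
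g_{0,\tau}(e)=\tau\sigma,\qquad k_{0,\tau}(e)=\tfrac12\psi(\sigma),\qquad \partial_ek_{\tau,\tau'}=-\tfrac e2\,\partial_eg_{\tau,\tau'}. \label{eq:gk}
\end{align}
Our errors will be measured by
\begin{align*}
\omega(\varepsilon):=\sqrt n\,(1+\sqrt n\,\varepsilon)^{-1/3}+n^{2/5}\log(2n).
\end{align*}

\begin{lem}[Minimum principle]\label{lem:minimum}
Let $\mu$ be $M$-homogeneous. Fix $\tau'\in[\frac12,2]$ and $\gamma'\in[0,1]$. For $\tau\in[0,\tau']$, set
\begin{align*}
\Psi(\tau,e):=I\bigl(\tau,\gamma'+g_{\tau,\tau'}(e)\bigr)+nk_{\tau,\tau'}(e),\qquad U(\tau):=\min_{e\ge-1/4}\Psi(\tau,e).
\end{align*}
If $\tau<\tau'$, $e\in[0,M]$ and $\Psi(\tau,e)\le U(\tau)+\zeta$, then, in the model $(\tau,\gamma'+g_{\tau,\tau'}(e))$,
\begin{align}
\varrho(e)^2\le C\left\{\bigl(\sqrt n\,(\tau'-\tau)\bigr)^{-4/3}+\frac{\zeta+n^{2/5}}{n(\tau'-\tau)}\right\}. \label{eq:nearmin}
\end{align}
Moreover,
\begin{align}
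|U(\tau)-I_{\RS}(\tau',\gamma')|\le C\omega(\tau'-\tau)\qquad(0\le\tau\le\tau'). \label{eq:minimum}
\end{align}
\end{lem}

\begin{proof}
Abbreviate $g=g_{\tau,\tau'}$ and $k=k_{\tau,\tau'}$. By \eqref{eq:immse} and \eqref{eq:gk}, $\partial_e\Psi=\frac n2(\cE-e)g'(e)$. Since $g'\le0$ and $\cE\in[0,M]$, the minimum is attained in $[0,M]$.

Because $\tau'\ge\frac12$, both $g$ and $-g'$ are comparable to $\tau'-\tau$ on $[-\frac14,M+1]$. Take $\varepsilon=c(\tau'-\tau)$ with $c$ small. Then $2\varepsilon\le\gamma'+g(e)\le3$, and each $|\delta|\le\varepsilon$ equals $g(e')-g(e)$ for some $e'\ge-\frac14$ with $|e'-e|\le C|\delta|/\varepsilon$. The last identity in \eqref{eq:gk} gives $k(e')-k(e)\le-\frac e2\delta+C\delta^2/\varepsilon$. Thus $\Psi(\tau,e')\ge\Psi(\tau,e)-\zeta$ implies \eqref{eq:contact}, and \eqref{eq:nearmin} follows from Lemma~\ref{lem:concentration}.

The function $U$ is Lipschitz. At a point of differentiability, $U'(\tau)=\partial_\tau\Psi(\tau,e)$ for any minimizer $e$. By Lemma~\ref{lem:sumrule} with $F=1$,
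\begin{align*}
\partial_\tau\Psi=\partial_\tau I-\frac{n\sigma^2}2(\cE+\tau e^2)=O\bigl(n\varrho(e)^2+1\bigr).
\end{align*}
Use \eqref{eq:nearmin} with $\zeta=0$, together with $\varrho(e)\le2M$, and integrate:
\begin{align*}
|U(\tau)-U(0)|\le C+Cn\int_{\tau'-\tau}^{\tau'}\min\Bigl\{1,\ (\sqrt n\,t)^{-4/3}+\frac{n^{-3/5}}t\Bigr\}\,dt\le C\omega(\tau'-\tau).
\end{align*}
Finally, $U(0)=I_{\RS}(\tau',\gamma')$ by \eqref{eq:gk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}(a)]
Since $U(\tau')=I(\tau',\gamma')$, the estimate \eqref{eq:minimum} gives
\begin{align}
|I(\tau,\gamma)-I_{\RS}(\tau,\gamma)|\le C\sqrt n\qquad\text{on }[\tfrac12,2]\times[0,1]. \label{eq:apriori}
\end{align}
Apply this bound and Lemma~\ref{lem:upper} at $(1,0)$.
\end{proof}

\section{Fluctuations Along Characteristics}\label{sec:characteristics}

We now assume the hypotheses of Theorem~\ref{thm:transfer}(b), and constants may depend on the data in those hypotheses. For $s\in\cS$, put
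\begin{align*}
e_s:=\frac1s-1,\qquad \sigma_s(\tau):=\frac1{1+\tau e_s},\qquad \gamma_s(\tau):=g_{\tau,1}(e_s).
\end{align*}
Enlarge $M$ so that every $e_s\le M$. The characteristic $\tau\mapsto(\tau,\gamma_s(\tau))$ runs from $(0,s)$ to $(1,0)$, with $\gamma_s'=-\sigma_s^2$. For each $\tau<1$, the value $\gamma_s(\tau)$ increases with $s$. Let $\varrho_s(\tau)$ denote $\varrho(e_s)$ in the model $(\tau,\gamma_s(\tau))$.

We will use the following form of the replica prediction, obtained by setting $t=\gamma+\tau\sigma$:
\begin{align}
I_{\RS}(\tau,\gamma)=\min_{t>\gamma}\Bigl\{V_n(t)+\frac n2P_{\tau,\gamma}(t)\Bigr\},\qquad P_{\tau,\gamma}(t):=\psi\Bigl(\frac{t-\gamma}\tau\Bigr)-\psi(t). \label{eq:tilt}
\end{align}

\begin{lem}\label{lem:along}
For $s\in\cS$ and $\tau\le1-n^{-1/2}$, we have $\varrho_s(\tau)^2\le C\omega(1-\tau)/(n(1-\tau))$. Consequently, for fixed $L\ge1$,
\begin{align}
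\limsup_{n\to\infty}\ \sqrt n\int_0^{1-L/\sqrt n}\varrho_s(\tau)^2\,d\tau\le CL^{-1/3}. \label{eq:integrable}
\end{align}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:minimum} with $\tau'=(1+\tau)/2$ and $\gamma'=\gamma_s(\tau')$. The function $P=P_{\tau',\gamma'}$ satisfies
\begin{align*}
\tfrac12P(s)=-k_{\tau',1}(e_s),\qquad P'(s)=0,\qquad P''(t)=\frac1{(t-\gamma')^2}-\frac1{t^2}\ge2\gamma'\ge c(1-\tau)
\end{align*}
for $\gamma'<t\le1$. The minimizer in \eqref{eq:tilt} lies in this range, since $\gamma'+\tau'\le1$. By condition (ii),
\begin{align*}
I_{\RS}(\tau',\gamma')+nk_{\tau',1}(e_s)-V_n(s)
&\ge\min_{0\le r\le1}\bigl\{cn(1-\tau)r^2-M\sqrt{nr}\bigr\}-Mn^{2/5}\\
&\ge-C\omega(1-\tau).
\end{align*}
Together with \eqref{eq:minimum}, this gives $U(\tau)\ge V_n(s)-nk_{\tau',1}(e_s)-C\omega(1-\tau)$.

In the other direction, Lemma~\ref{lem:upper} with the choice $\sigma=\sigma_s(\tau)$ gives
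\begin{align*}
\Psi(\tau,e_s)\le V_n(s)-nk_{\tau',1}(e_s)+\tfrac12+\tfrac14\log n .
\end{align*}
Thus \eqref{eq:nearmin} applies with $\zeta=C\omega(1-\tau)$. This proves the first claim. The quantity in \eqref{eq:integrable} is then at most $CL^{-1/3}+Cn^{-1/10}\log^2(2n)$.
\end{proof}

Define the normalized information density of the phase $s$ by
\begin{align*}
\xi_s(\tau):=\frac{\imath(\tau,\gamma_s(\tau))+nk_{\tau,1}(e_s)-\ell_n}{\sqrt n}.
\end{align*}
At $\tau=0$ this is the variable in condition (i). For a fixed real vector $\lambda=((\lambda_s)_{s\in\cS},\lambda_0)$, put
\begin{align*}
F_\tau:=\exp\Bigl\{\mathrm i\sum_{s\in\cS}\lambda_s\xi_s(\tau)+\mathrm i\lambda_0\chi_n\Bigr\},\qquad\varphi_n(\tau):=\E F_\tau .
\end{align*}
Let $\varphi_\star(\lambda)$ be given by the formula for a Gaussian characteristic function with the means and covariances in Theorem~\ref{thm:transfer}(b). We do not yet assert that these covariances form a positive semidefinite matrix.

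\begin{lem}[Transport of the joint law]\label{lem:transport}
For fixed $L\ge1$,
\begin{align*}
\limsup_{n\to\infty}\bigl|\varphi_n(1-L/\sqrt n)-\varphi_\star(\lambda)\bigr|\le C_\lambda L^{-1/3}.
\end{align*}
\end{lem}

\begin{proof}
Fix $\tau\in(0,1)$, and let $\bar v_s$ be the error vector in the model $(\tau,\gamma_s(\tau))$. In this proof, $D_{st}$, $R_{st}$ and $Q_{st}$ refer to two independently drawn replicas, one from each of the models $(\tau,\gamma_s(\tau))$ and $(\tau,\gamma_t(\tau))$. The index $0$ still denotes the signal.

Suppose that $s\le t$. Given the observations of both models, the signal and the replica from model $t$ have the same law, and both are independent of the replica from model $s$. Hence $(D_{st},Q_{st})$ has the law of $(D_{0s},Q_{0s})$. Also $R_{st}=D_{0s}+D_{0t}-D_{st}$. With $\bar\varrho:=\max_s\varrho_s(\tau)+n^{-1/2}$, the bound \eqref{eq:QfromD} gives
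\begin{align}
\|Q_{0s}-\sigma_s\|_{L^2}+\|Q_{st}-\sigma_s\|_{L^2}+\|R_{st}-e_t\|_{L^2}\le C\bar\varrho\qquad(s\le t). \label{eq:cross}
\end{align}

We now differentiate $\varphi_n$. The vectors $B_{\gamma_s}$ have covariances $\gamma_{s\wedge t}I_p$. The Laplacian of $\imath$ in $B_\gamma$ is $-n\Tr\Sigma$, and the derivative of $\imath$ in $\gamma$ at fixed $B_\gamma$ is $\frac n2(\|\bar v\|^2+\Tr\Sigma)$. By the Gaussian interpolation formula, the variation of the $\gamma_s$ and of the costs contributes
\begin{align*}
-\sum_s\frac{\mathrm i\lambda_s}{\sqrt n}\,\frac{n\sigma_s^2}2\,\E\bigl[F_\tau(\|\bar v_s\|^2+\tau e_s^2)\bigr]
+\frac12\sum_{s,t}\lambda_s\lambda_t\,\sigma_{s\wedge t}^2\,\E[F_\tau R_{st}].
\end{align*}
The remaining contribution is $\sum_s\mathrm i\lambda_sn^{-1/2}\E[F_\tau\,\partial_\tau\imath(\tau,\gamma_s)]$. We evaluate it by Lemma~\ref{lem:sumrule}, whose leading term cancels the first sum above. Computing $\nabla_GF_\tau$ and $\nabla_wF_\tau$ from \eqref{eq:gradients} and $\nabla_w\chi_n=w/\sqrt n$, we obtain
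\begin{align*}
\varphi_n'(\tau)={}&-\frac12\sum_{s,t}\lambda_s\lambda_t\,
\E\Bigl[F_\tau\bigl\{\sigma_sQ_{st}R_{st}-\sigma_se_s(Q_{st}-Q_{0s})-\sigma_{s\wedge t}^2R_{st}\bigr\}\Bigr]\\
&+\frac{\lambda_0}2\sum_s\lambda_s\sigma_se_s\,\E[F_\tau Q_{0s}]+O_\lambda(\sqrt n\,\bar\varrho^{\,2}).
\end{align*}
Insert the values from \eqref{eq:cross}. The expression in braces becomes $0$ when $s\le t$, and $e_s(\sigma_s^2-\sigma_t^2)$ when $s>t$. Therefore
\begin{align*}
\varphi_n'(\tau)&=-a(\tau)\varphi_n(\tau)+O_\lambda\bigl(\sqrt n\,\bar\varrho^{\,2}+\bar\varrho\bigr),\\
a(\tau)&:=\frac12\sum_{s<t}\lambda_s\lambda_t\,e_t(\sigma_t^2-\sigma_s^2)-\frac{\lambda_0}2\sum_s\lambda_se_s\sigma_s^2 .
\end{align*}
Since $\bar\varrho\le\sqrt n\,\bar\varrho^{\,2}$, the bound \eqref{eq:integrable} shows that the error integrates to $O_\lambda(L^{-1/3})+o(1)$ over $[0,1-L/\sqrt n]$. Since $\int_0^1\sigma_s^2\,d\tau=s$,
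\begin{align*}
\int_0^1a(\tau)\,d\tau=\sum_{s<t}\lambda_s\lambda_t\,\frac{1-t}2\Bigl(1-\frac st\Bigr)-\lambda_0\sum_s\lambda_s\frac{1-s}2 .
\end{align*}
At $\tau=0$, the variable $\chi_n$ is independent of the $\xi_s(0)$ and converges in law to $N(0,\frac12)$. Condition (i) thus gives $\varphi_n(0)\exp\{-\int_0^1a\}\to\varphi_\star(\lambda)$. Solving the linear differential equation completes the proof.
\end{proof}

\section{The Critical Window}\label{sec:window}

This section proves Theorem~\ref{thm:transfer}(b). Lemma~\ref{lem:transport} stops at distance $L/\sqrt n$ from the linear model, so we now rescale a neighborhood of that size.

Let $H:\R\to\R$ be a smooth, uniformly convex function such that
\begin{align*}
H(q)=\frac q{1-2q}\qquad\text{for }0\le q\le\frac M{1+2M}.
\end{align*}
Let $H^*$ be its Legendre transform. For $q_s:=(1-s)/2$ we have
\begin{align}
H(q_s)=\frac{e_s}2,\qquad H'(q_s)=\frac1{s^2},\qquad H^*\bigl(H'(q_s)\bigr)=\frac{e_s^2}2. \label{eq:H}
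\end{align}
The next lemma reads the overlaps off the slope of the rescaled information density. It does not use \eqref{eq:homogeneous} or conditions (i)--(iii).

\begin{lem}[Slopes determine overlaps]\label{lem:slope}
Let $(\tau_n,\gamma_n)\to(1,0)$. Suppose that the models are defined on a common probability space with a random function $h$, and that
\begin{align*}
\frac{\imath(\tau_n+r/\sqrt n,\gamma_n)-\imath(\tau_n,\gamma_n)}{\sqrt n}\xrightarrow{\PP}h(r)\qquad\text{for every rational }r.
\end{align*}
Suppose that $h$ is almost surely differentiable at $0$. Then, in the model $(\tau_n,\gamma_n)$, the variables $\|\bar v\|^2$ and $D_{ab}$, $a\ne b$, all converge in probability to $2H(h'(0))$.
\end{lem}

\begin{proof}
On $\Omega_n$ we have $|\partial_\tau^2\cH|\le Cn$ near $\tau=1$. Taylor expansion of $\cH$ in $\tau$ therefore turns the hypothesis into
\begin{align*}
\frac1{\sqrt n}\log\E_\Pi\exp\Bigl\{-\frac{r\sqrt n}{2\tau_n}(Q_{11}-Q_{01})\Bigr\}\xrightarrow{\PP}-h(r).
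\end{align*}
Apply the Chernoff bound under the posterior with $r$ of each sign. Letting $n\to\infty$ and then $r\to0$ shows that $Q_{11}-Q_{01}\to2h'(0)$ in probability. Thus $Q_{01}$ and $Q_{02}$ both converge to $1-2h'(0)$. Their fourth moments are bounded, so $\|Q_{01}-Q_{02}\|_{L^2}\to0$.

By \eqref{eq:DfromQ}, $(1-2h'(0))(1+D_{01})\to1$ in probability. Since $D_{01}\in[0,2M]$, it follows that $h'(0)\in[0,M/(1+2M)]$ and $D_{01}\to2H(h'(0))$. The same holds for $D_{02}$, so $D_{01}-D_{02}\to0$. By exchangeability, every $D_{ab}$ with $a\ne b$ has the same limit. Finally, $\|\bar v\|^2=\E_\Pi[D_{01}+D_{02}-D_{12}]$, and these variables are bounded.
\end{proof}

We use the following classical result \cite[Section~3.3.3, Theorems~7 and~8]{evans}. Suppose that $\phi$ is Lipschitz on $\R\times[0,T]$, is concave in $x$, and satisfies $\partial_t\phi+H(\partial_x\phi)=0$ almost everywhere. Then
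\begin{align}
\phi(x,t)=\min_{z\in\R}\{\phi(x-tz,0)+tH^*(z)\}. \label{eq:hopflax}
\end{align}
The reference works on $t\in[0,\infty)$. Continuing $\phi$ beyond time $T$ by the Hopf--Lax formula preserves concavity and reduces our statement to that case.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}(b)]
For $x\in\R$ and $y\ge0$, define
\begin{align*}
f_n(x,y):=\frac{\E_B\,\imath(1+x/\sqrt n,\ y/\sqrt n)-\ell_n}{\sqrt n},
\end{align*}
where $\E_B$ averages over $B$ only. On each compact set, this is defined for all large $n$. By \eqref{eq:gradients} and the Poincar\'e inequality,
\begin{align}
\|\imath(\tau,y/\sqrt n)-\E_B\,\imath(\tau,y/\sqrt n)\|_{L^2}\le C\sqrt y\,n^{1/4}=o(\sqrt n). \label{eq:Birrelevant}
\end{align}

\medskip\noindent\textit{Compactness.} Condition (i) and \eqref{eq:variance} give $V_n(s)=\ell_n+O(\sqrt n)$ for $s\in\cS$. By (ii), $V_n\ge\ell_n-C\sqrt n$ on $(0,2]$. Fix $(x,y)$, and let $(\tau,\gamma)=(1+x/\sqrt n,y/\sqrt n)$. The minimizer $t_n$ in \eqref{eq:tilt} stays in a compact subset of $(0,2]$, on which
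\begin{align*}
\frac n2P_{\tau,\gamma}(t)=\frac{\sqrt n}2\Bigl\{(1-t)x+\Bigl(\frac1t-1\Bigr)y\Bigr\}+O_{x,y}(1).
\end{align*}
Hence $I_{\RS}(\tau,\gamma)=\ell_n+O_{x,y}(\sqrt n)$, and (iii) forces $\dist(t_n,\cS)\to0$. By \eqref{eq:apriori} and \eqref{eq:variance}, $f_n(x,y)$ is bounded in $L^2$.

We have $\partial_yf_n=\frac12\E_B\|\bar v\|^2\in[0,2M]$. On $\Omega_n$ we also have $|\partial_xf_n|\le C$ and $\partial_x^2f_n\le Cn^{-1/2}$. Thus $(f_n,\chi_n)$ is tight for locally uniform convergence. Pass to a subsequence, and use Skorokhod's representation to assume that $(f_n,\chi_n)\to(f,\chi)$ almost surely. We recover $(u,G,w)$ by sampling from its conditional law given $(f_n,\chi_n)$, and we draw $B$ independently.

The limit $f$ is Lipschitz, with a deterministic constant, and is concave in $x$. The preceding estimates give
\begin{align}
\Var f(x,y)\le C,\qquad \E f(x,y)\ge\min_{s\in\cS}\{q_sx+H(q_s)y\}-C, \label{eq:growth}
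\end{align}
with $C$ independent of $(x,y)$.

\medskip\noindent\textit{The equation holds sample by sample.} By concavity and Fubini's theorem, for almost every $(x,y)$ the derivative $\partial_xf(x,y)$ exists almost surely. At such a point, \eqref{eq:Birrelevant} allows us to apply Lemma~\ref{lem:slope} with $h(r)=f(x+r,y)-f(x,y)$. Since $\|\bar v\|^2$ is bounded, we get $\partial_yf_n(x,y)\to H(\partial_xf(x,y))$ in $L^1$. Integrating against a countable dense family of test functions shows that, almost surely,
\begin{align*}
\partial_yf=H(\partial_xf)\qquad\text{almost everywhere.}
\end{align*}
Apply \eqref{eq:hopflax} with the direction of $y$ reversed. Almost surely, for all $x\in\R$, $y\ge0$ and $t>0$,
\begin{align}
f(x,y)=\min_{z\in\R}\{f(x-tz,\,y+t)+tH^*(z)\}. \label{eq:backward}
\end{align}

\medskip\noindent\textit{Only the phases contribute.} Put
\begin{align*}
r_{x,z}(y):=f(x-yz,\,y)+yH^*(z).
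\end{align*}
By \eqref{eq:backward}, each $r_{x,z}$ is nondecreasing. For every $x$ and $t$, a minimizer $z$ in \eqref{eq:backward} at $y=0$ makes $r_{x,z}$ constant on $[0,t]$. These minimizers are bounded uniformly in $t$, because $f$ is Lipschitz and $H^*$ is superlinear. Letting $t\to\infty$, we find for every $x$ a value $z$ such that $r_{x,z}\equiv f(x,0)$.

On the other hand, \eqref{eq:growth}, Chebyshev's inequality and the Borel--Cantelli lemma along integer $y$ give
\begin{align*}
\liminf_{y\to\infty}\frac{r_{0,z}(y)}y\ge\min_{s\in\cS}\{H(q_s)+H^*(z)-q_sz\}
\end{align*}
almost surely for all rational $z$. By the Lipschitz property, the same bound holds for $r_{x,z}$ for all real $x$ and $z$. Its right side is positive unless $z$ equals $z_s:=H'(q_s)$ for some $s\in\cS$. Hence
\begin{align}
f(x,0)=\min_{s\in\cS}\Lambda_s(x),\qquad \Lambda_s(x):=\lim_{y\to\infty}r_{x,z_s}(y)\in(-\infty,\infty]. \label{eq:minrays}
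\end{align}
For any $x$ and $x'$, the formula \eqref{eq:backward} also gives
\begin{align*}
r_{x,z_s}(y)\le r_{x',z_s}(y+t)+t\Bigl\{H^*\Bigl(z_s+\frac{x-x'}t\Bigr)-H^*(z_s)\Bigr\}.
\end{align*}
Let $t\to\infty$ and then $y\to\infty$. Since $(H^*)'(z_s)=q_s$, we obtain $\Lambda_s(x)\le\Lambda_s(x')+q_s(x-x')$. Exchanging $x$ and $x'$ shows that $\Lambda_s(x)=\Lambda_s+q_sx$, where $\Lambda_s:=\Lambda_s(0)$.

\medskip\noindent\textit{Identification of the law.} At $\tau=1-L/\sqrt n$ we have $\sqrt n\,\gamma_s(\tau)\to s^2L$ and $\sqrt n\,k_{\tau,1}(e_s)\to s^2Le_s^2/2$. By \eqref{eq:H} and \eqref{eq:Birrelevant},
\begin{align*}
\xi_s(1-L/\sqrt n)\xrightarrow{\PP}r_{0,z_s}(s^2L).
\end{align*}
By Lemma~\ref{lem:transport}, the characteristic function of $((r_{0,z_s}(s^2L))_{s\in\cS},\chi)$ converges to $\varphi_\star$ as $L\to\infty$. L\'evy's continuity theorem shows that the $\Lambda_s$ are finite and that $((\Lambda_s),\chi)$ is Gaussian with the stated parameters. In particular, the matrix defined by \eqref{eq:covtransfer} is positive semidefinite. The law of $(f(\cdot,0),\chi)$ is thus determined by \eqref{eq:minrays} and does not depend on the subsequence. This proves \eqref{eq:process}.
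\end{proof}

\section{Product Priors and Posterior Geometry}\label{sec:product}

We return to Assumption~\ref{assump}, and let $\mu$ be the law of $u=\beta^\star/\sqrt{n\Delta}$. Then $\imath(1,0)=\imath_p$, and the process $\imath(0,\cdot)$ is a sum of $p$ independent copies of $\jmath$.

Partition $\R$ into intervals of length $\eta:=p^{-1/8}$. Let $T$ be the histogram that counts the coordinates of $\beta^\star$ in each interval, and let $\mathsf p(T)$ be its prior probability. Write $\mu^T$ for the conditional law of $u$ given $T$, and $\imath^T$ and $V_n^T$ for the corresponding objects. Fix $M_0>\E\beta_0^2$. Call $T$ \emph{typical} if $\mathsf p(T)\ge\exp(-p^{2/5})$ and every vector with histogram $T$ has squared norm at most $M_0p$.

\begin{lem}[Conditioning on the histogram]\label{lem:types}
The histogram is typical with probability tending to one. There is a constant $M$ such that, for large $p$ and every typical $T$, the prior $\mu^T$ is $M$-homogeneous and
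\begin{align}
\E\bigl[\,|\imath(\tau,\gamma)-\imath^T(\tau,\gamma)|\bigm|T\bigr]\le p^{2/5}+1\qquad\text{for all }\tau,\gamma\ge0. \label{eq:typecost}
\end{align}
\end{lem}

\begin{proof}
The finite fourth moment gives $\max_j|\beta_j^\star|\le p^{1/4}$ with probability tending to one. On this event, $T$ takes at most $\exp(Cp^{3/8}\log p)$ values. Those with $\mathsf p(T)<\exp(-p^{2/5})$ therefore have total probability $o(1)$. The norm condition follows from the law of large numbers, since two vectors with the same histogram have norms within $\eta\sqrt p$ of each other.

The difference $\imath-\imath^T$ is the logarithm of the ratio between the posterior and prior probabilities of $T$. It is at most $\log(1/\mathsf p(T))$. It is also the log-likelihood ratio of the data given $T$ against their unconditional law, so $\E[\exp(\imath^T-\imath)\mid T]\le1$. These two bounds imply \eqref{eq:typecost}.

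To verify \eqref{eq:homogeneous}, let $J(\beta)$ be the average of $\imath^T(\tau,\gamma)$ over $(G,w,B)$ when the signal is $\beta\in\R^p$. This function is invariant under permutations of the coordinates. Differentiating \eqref{eq:density} in $u$ shows that $\|\nabla J\|^2\le Cp$ on the support of the conditioned prior, and that $\nabla^2J\preceq\frac{\tau+\gamma}\Delta I_p$ everywhere.

Condition on the interval containing each coordinate. The coordinates are then independent, and resampling the $j$th one increases $J$ by at most $\eta|\partial_jJ|+C\eta^2$. By the one-sided form of the Efron--Stein inequality, the conditional variance of $J$ is at most $Cp\eta^2=Cp^{3/4}$. By symmetry, the conditional mean of $J$ depends only on $T$. Hence $\Var(J\mid T)\le Cp^{3/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check conditions (i)--(iii) for $\mu^T$, with $\ell_n=pi_\star$. Put $J_t(b):=\E[\jmath(t)\mid\beta_0=b]$ and
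\begin{align*}
\zeta_p(t):=\frac1{\sqrt p}\,\E\Bigl[\sum_{j=1}^p\bigl\{J_t(\beta_j^\star)-\E\jmath(t)\bigr\}\Bigm|T\Bigr],\qquad A_p:=\int_0^2\zeta_p'(t)^2\,dt.
\end{align*}
By \eqref{eq:scalar}, $\partial_tJ_t(b)=\frac1{2\Delta}\E[(\beta_0-\hat\beta_{t/\Delta})^2\mid\beta_0=b]$. This is bounded in $L^2(\pi)$ uniformly in $t$, so $\E A_p\le C$. Moreover $\zeta_p(0)=0$ and $|\zeta_p(t)-\zeta_p(s)|\le\sqrt{A_p|t-s|}$. For typical $T$, \eqref{eq:typecost} gives, uniformly in $t\in(0,2]$,
\begin{align*}
V_n^T(t)=p\,i_{\RS}(t)+\frac{n-\alpha p}2\psi(t)+\sqrt p\,\zeta_p(t)+O(p^{2/5}).
\end{align*}
Consider a sequence of typical histograms with $A_p$ bounded. The last display gives (ii) and (iii) on each interval $[t_0,2]$. If $t_0$ is small enough, then $V_n^T(t)\ge\frac n2\psi(t_0)\ge p(i_\star+1)$ for $t<t_0$. Thus both conditions hold for large $p$, after enlarging $M$.

For (i), decompose $\imath(0,s)-p\,\E\jmath(s)$ as
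\begin{align*}
\Bigl\{\imath(0,s)-\sum_jJ_s(\beta_j^\star)\Bigr\}
+\Bigl\{\sum_jJ_s(\beta_j^\star)-\E\Bigl[\sum_jJ_s(\beta_j^\star)\Bigm|T\Bigr]\Bigr\}
+\sqrt p\,\zeta_p(s).
\end{align*}
Given $\beta^\star$, the first term is a sum of independent centered vectors indexed by $s\in\cS$. By Lindeberg's theorem and the law of large numbers, its conditional law after division by $\sqrt p$ converges in probability to $N(0,K^0)$, where
\begin{align*}
K^0_{st}:=\E\Cov\bigl(\jmath(s),\jmath(t)\mid\beta_0\bigr).
\end{align*}
The second term has variance $o(p)$, because $J_s\in L^2(\pi)$ and $\eta\to0$. Consequently $(\zeta_p(s))_{s\in\cS}$ converges in law to a vector $\zeta\sim N(0,K^1)$, where $K^1_{st}:=\Cov(J_s(\beta_0),J_t(\beta_0))$.

Every subsequence has a further subsequence along which Skorokhod's representation lets us realize the histograms so that the following hold almost surely. They are eventually typical, $A_p$ converges, $\zeta_p\to\zeta$ on $\cS$, and the conditional law given $T$ of the sum of the first two terms, divided by $\sqrt p$, converges to $N(0,K^0)$. In view of \eqref{eq:typecost}, Theorem~\ref{thm:transfer}(b) applies to almost every realization, with
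\begin{align*}
b_s=\alpha^{-1/2}\Bigl\{\zeta_s+\frac\theta2\psi(s)\Bigr\},\qquad K=\frac{K^0}\alpha .
\end{align*}
Use \eqref{eq:typecost} again to replace $\imath^T$ by $\imath$, and average over the histograms. The Gaussian mean $\zeta$ adds $K^1$ to the covariance, and $K^0_{st}+K^1_{st}=\Cov(\jmath(s),\jmath(t))$. With $\Gamma_s=\sqrt\alpha\,\Lambda_s$ and $N=\sqrt\alpha\,\chi$, we obtain \eqref{eq:cov}, \eqref{eq:covN} and
\begin{align}
\frac{\imath(1+x/\sqrt n,0)-pi_\star}{\sqrt n}\xrightarrow{d}\min_{s\in\cS}\Bigl\{\frac{\Gamma_s}{\sqrt\alpha}+\frac{1-s}2\,x\Bigr\}, \label{eq:productprocess}
\end{align}
in finite-dimensional distributions and jointly with $\chi_n\to N/\sqrt\alpha$. The case $x=0$ is \eqref{eq:main}.

Lemma~\ref{lem:productvariance} in Appendix~\ref{app:aux} gives $\Var\imath_p\le Cp$. A tight sequence with bounded variances is bounded in $L^2$, so the expectations in \eqref{eq:main} converge. This proves \eqref{eq:mean}.
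\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
Condition the prior on the event $\{\|\beta\|^2\le M_0p\}$. Its prior probability tends to one, and hence so does its posterior probability. This conditioning changes each $\imath(1+x/\sqrt n,0)$ by $o_P(1)$. It changes the joint law of the signal, design, noise and any fixed number of replicas by $o(1)$ in total variation.

The conditioned prior has bounded norm and satisfies \eqref{eq:productprocess}. The limit in \eqref{eq:productprocess} is almost surely differentiable at $x=0$, with derivative $(1-\kappa)/2$. Apply Skorokhod's representation to the values at rational $x$ and to $\chi_n$, and then apply Lemma~\ref{lem:slope}. Returning to the product prior, we conclude that, jointly with \eqref{eq:main},
\begin{align}
D_{01}\xrightarrow{d}\frac1\kappa-1,\qquad D_{ab}-D_{01}\xrightarrow{\PP}0\quad(a\ne b). \label{eq:distances}
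\end{align}

The variables $\|u\|^4\le Cp^{-1}\sum_j(\beta_j^\star)^4$ are uniformly integrable. By exchangeability and Jensen's inequality, so are $\|u^a\|^4$ and $\|m\|^4$. We may therefore take posterior averages in \eqref{eq:distances}. The identities
\begin{align*}
\Tr\Sigma=\E_\Pi D_{23},\qquad \|\bar v\|^2=\E_\Pi[D_{02}+D_{03}-D_{23}]
\end{align*}
show that $\Tr\Sigma$ and $\|\bar v\|^2$ both equal $D_{01}+o_P(1)$. It follows that
\begin{align*}
\langle u^0-m,u^1-m\rangle=\tfrac12\|u^0-m\|^2+\tfrac12\|u^1-m\|^2-D_{01}\longrightarrow0\qquad\text{in }L^2 .
\end{align*}
The second moment of the left side is $\E\|\Sigma\|_F^2$. Multiplying by $n\Delta/p$ proves \eqref{eq:geometry}, and uniform integrability gives the convergence of the Bayes risk. The expectation of the posterior probability in \eqref{eq:shell} is the probability of the same event for $\beta^\star$, which tends to one.

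Finally, let $\hat\beta$ be any estimator, and write $\hat\beta-m_p=ta$ for a data-dependent scalar $t$ and unit vector $a$. Then
\begin{align*}
\|\hat\beta-\beta^\star\|^2\ge\|\beta^\star-m_p\|^2-\langle\beta^\star-m_p,a\rangle^2 .
\end{align*}
The subtracted term has mean at most $\E\|\Sigma_p\|_F=o(p)$, uniformly over estimators. This gives the upper bound in \eqref{eq:success}. The estimator $m_p$ attains the limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
By \eqref{eq:cov}, the Gaussian variable $\Gamma_{s_1}-\Gamma_{s_2}$ has variance $\nu^2$ and mean $\frac\theta2(\psi(s_1)-\psi(s_2))$. Its covariance with $N$ is $\frac\alpha2(s_1-s_2)$, so the Cauchy--Schwarz inequality gives the lower bound on $\nu^2$. Hence $\PP(\kappa=s_2)=P(\theta)$. At $\theta=0$,
\begin{align*}
\E\min\{\Gamma_{s_1},\Gamma_{s_2}\}=-\tfrac12\E|\Gamma_{s_1}-\Gamma_{s_2}|=-\frac\nu{\sqrt{2\pi}}.
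\end{align*}
Theorems~\ref{thm:main} and~\ref{thm:geometry} now give all the assertions.
\end{proof}

\appendix
\section{Overlap Concentration at a Point of Contact}\label{app:concentration}

The passage from free-energy concentration to overlap concentration by convexity is standard; see, for example, \cite{barbiermacris}. Used with \eqref{eq:variance} alone, it would give the exponent $1$ in place of $4/3$, and this does not imply \eqref{eq:integrable}. The improvement comes from bounding the variance of an increment of $\imath$.

\begin{proof}[Proof of Lemma~\ref{lem:concentration}]
The statement concerns only the laws of individual models. We may therefore replace $B_\gamma$ by $\sqrt\gamma\,z$, with one standard Gaussian vector $z$ for all $\gamma$. We suppress $\tau$ from the notation. Put
\begin{align*}
x_0^2:=(\sqrt n\,\varepsilon)^{-4/3}+\frac{\zeta+n^{2/5}}{n\varepsilon}.
\end{align*}
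Since $\varrho(e)\le2M$, we may assume that $x_0\le1$. Fix $x\in[x_0,1]$.

\medskip\noindent\textit{Stability of the posterior.} The function $\delta\mapsto I(\gamma+\delta)-I(\gamma)-\frac n2e\delta$ is concave and vanishes at $0$. By \eqref{eq:contact}, it is at least $-Cn\varepsilon x^2$ on $[-\varepsilon x,\varepsilon x]$. Its absolute value is therefore at most $Cn\varepsilon x^2$ there, and its derivative is $O(nx)$ on the middle half of the interval. Thus
\begin{align}
|\cE(\gamma+\delta)-e|\le Cx\qquad\text{for }|\delta|\le\varepsilon x/2. \label{eq:mmsestable}
\end{align}
By \eqref{eq:immse} and the mean value theorem, there is $\delta_0\in[\varepsilon x/4,\varepsilon x/2]$ such that $\E\|\Sigma\|_F^2\le C/(n\varepsilon)\le Cx^2$ at $\gamma+\delta_0$.

Take $\gamma_1\le\gamma_2$ in $[\gamma-\delta_0,\gamma+\delta_0]$, and set $d:=\cE(\gamma_1)-\cE(\gamma_2)\le Cx$. Write $m_i(z)$ and $\Sigma_i(z)$ for the posterior moments at $\gamma_i$ with noise $z$. Let $\rho:=\sqrt{\gamma_1/\gamma_2}$, and let $z'$ and $z''$ be obtained by adding independent $N(0,(1-\rho^2)I_p)$ vectors to $\rho z$. The observation at $\gamma_1$ with noise $z'$ is a degraded version of the observation at $\gamma_2$ with noise $z$. Orthogonality of martingale increments and the law of total covariance give
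\begin{align*}
\E\|m_1(z')-m_2(z)\|^2=d,\qquad \E\|\Sigma_1\|_F\le\E\|\Sigma_2\|_F+d .
\end{align*}
Taking $\gamma_2=\gamma+\delta_0$ and using $\|\Sigma\|_F\le M$, we get
\begin{align}
\E\|\Sigma\|_F^2\le Cx\qquad\text{throughout }[\gamma-\delta_0,\gamma+\delta_0]. \label{eq:covsmall}
\end{align}

We also have $\E\|m_1(z')-m_1(z'')\|^2\le4d$. The pair $(z',z'')$ has correlation $\rho^2$, while $(z,z')$ has the larger correlation $\rho$. By the Hermite expansion, the mean squared difference of a function at two correlated Gaussian vectors decreases as the correlation increases in $[0,1]$. Hence $\E\|m_1(z)-m_1(z')\|^2\le4d$, and
\begin{align}
\E\|m_1(z)-m_2(z)\|^2\le9d\le Cx. \label{eq:meanstable}
\end{align}

\medskip\noindent\textit{Variance of an increment.} For $\delta=\pm\delta_0$, put $\Xi_\delta:=\imath(\gamma+\delta)-\imath(\gamma)$. Apply the Gaussian Poincar\'e inequality in $(G,w,z)$, conditionally on $u$. The gradients are given by \eqref{eq:gradients} and $\nabla_z\imath=\sqrt{n\gamma}\,\bar v$. By \eqref{eq:covsmall} and \eqref{eq:meanstable}, the expected squared gradient of $\Xi_\delta$ is at most $Cnx$. The variance of $\E[\Xi_\delta\mid u]$ is controlled by \eqref{eq:homogeneous}. Therefore
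\begin{align}
\Var\Xi_\delta\le C\bigl(nx+n^{4/5}\bigr). \label{eq:increment}
\end{align}

\medskip\noindent\textit{A tail bound.} Define
\begin{align*}
\cL:=\|v^1\|^2+\frac{\langle z,v^1\rangle}{\sqrt{n\gamma}},\qquad r:=2\sqrt\gamma\,\bigl(\sqrt{\gamma+\delta}-\sqrt\gamma\bigr).
\end{align*}
Then $|\delta-r|\le\delta^2/\gamma\le\varepsilon x^2/8$. In particular, $r$ has the sign of $\delta$ and $|r|\ge\varepsilon x/8$. Moreover,
\begin{align*}
\cH_{\gamma+\delta}(v^1)-\cH_\gamma(v^1)=\frac{nr}2\cL+\frac n2(\delta-r)\|v^1\|^2 .
\end{align*}
Since $\E\Xi_\delta\ge\frac n2e\delta-Cn\varepsilon x^2$, it follows that
\begin{align*}
\log\E_\Pi\exp\Bigl\{-\frac{nr}2(\cL-e)\Bigr\}\le|\Xi_\delta-\E\Xi_\delta|+Cn\varepsilon x^2 .
\end{align*}
Let $t\ge1$. On the event that $|\Xi_\delta-\E\Xi_\delta|\le tn\varepsilon x^2$ for both signs of $\delta$, apply the Chernoff bound under the posterior. Bound the probability of the complementary event by \eqref{eq:increment} and Chebyshev's inequality. For a large constant $C_1$, this yields
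\begin{align}
\PP\bigl(|\cL-e|>C_1tx\bigr)\le2\exp(-tn\varepsilon x^2)+\frac{C(nx+n^{4/5})}{(tn\varepsilon x^2)^2}\le\frac C{t^2}\Bigl(\frac{x_0}x\Bigr)^3. \label{eq:tail}
\end{align}
The last step uses $x_0^3\ge1/(n\varepsilon^2)$ and $x_0^4\ge n^{4/5}/(n\varepsilon)^2$. Integrate \eqref{eq:tail} over $x\in[x_0,1]$ with $t=1$, and then over $t\ge1$ with $x=1$. We obtain
\begin{align}
\E\bigl[(\cL-e)^2;\,|\cL-e|\le C_1\bigr]\le Cx_0^2,\qquad \E\bigl[|\cL-e|;\,|\cL-e|>C_1\bigr]\le Cx_0^3. \label{eq:Lmoments}
\end{align}

\medskip\noindent\textit{Conclusion.} Let $F:=D_{01}-e$. Integration by parts in $z$ gives $\E[F\cL]=\E[FR_{12}]$. Since $F$ is symmetric in the replicas $0$ and $1$, we have $\E[F(D_{02}-D_{12})]=0$, and so $\E[FR_{12}]=\E[FD_{01}]$. As $F$ is bounded, \eqref{eq:Lmoments} gives
\begin{align*}
\varrho(e)^2=\E[F(\cL-e)]\le Cx_0\,\varrho(e)+Cx_0^3 .
\end{align*}
Hence $\varrho(e)\le Cx_0$.
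\end{proof}

\section{Auxiliary Estimates for Product Priors}\label{app:aux}

\begin{lem}\label{lem:scalar}
Let $\pi$ have a finite fourth moment and not be a point mass.
\begin{enumerate}
\item[\textup{(a)}] If $\pi$ has compact support, then $\cS$ is finite for every $(\alpha,\Delta)$.
\item[\textup{(b)}] For fixed $\Delta$, the set $\cS$ is a singleton for all but countably many $\alpha$.
\item[\textup{(c)}] If $\pi$ has finite support and $\alpha<\sup_{t>0}t\mmse(t)$, then $|\cS|\ge2$ for some $\Delta>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Put $t=s/\Delta$ and $\Theta_t(y):=\int\exp(yb-tb^2/2)\,\pi(db)$. Let $\phi_t$ be the density of $N(0,t)$. Then
\begin{align*}
\E\jmath(s)=\frac t2\E\beta_0^2-\int_\R\Theta_t(y)\log\Theta_t(y)\,\phi_t(y)\,dy .
\end{align*}
For complex $t$ in a small neighborhood of any positive number, compact support ensures that $\Theta_t(y)$ has argument in $(-1,1)$ and that $|\log\Theta_t(y)|\le C(1+|y|)$, for all real $y$. The integral is therefore holomorphic in $t$. Thus $i_{\RS}$ is real analytic on $(0,\infty)$. It tends to infinity at both ends, so it has finitely many global minimizers.

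(b) The value $i_\star$ is concave in $\alpha$, and $\psi(s)/2$ is a supergradient for each $s\in\cS$. Since $\psi$ is injective on $(0,1)$, the minimizer is unique at every point of differentiability.

(c) Suppose that the minimizer $s(\Delta)$ is unique for every $\Delta$. Then $t(\Delta):=s(\Delta)/\Delta$ is continuous, and it tends to $0$ as $\Delta\to\infty$. The quantity $\frac\alpha2\psi(s(\Delta))\le i_{\RS}(1)$ is at most the entropy of $\pi$. Hence $s(\Delta)$ is bounded below, and $t(\Delta)\to\infty$ as $\Delta\to0$. Every $t>0$ is thus attained. By \eqref{eq:stationary}, $t\mmse(t)=\alpha(1-s)<\alpha$ for all $t$, which is a contradiction.
\end{proof}

\begin{lem}\label{lem:productvariance}
Under Assumption~\ref{assump} and \eqref{eq:window}, $\Var\imath_p\le Cp$.
\end{lem}

\begin{proof}
By independence, $\Var\imath_p\le\E\Var(\imath_p\mid\beta^\star)+\E\Var(\imath_p\mid X,W)$. By the Poincar\'e inequality and \eqref{eq:gradients}, the first term is at most
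\begin{align*}
\E\|w^1-w\|^2+\E\bigl[\|w^1\|^2\|v^1\|^2\bigr]\le Cn .
\end{align*}
Here we used exchangeability, the Cauchy--Schwarz inequality and $\E\|u\|^4\le C$.

For the second term, let $X_j$ be the $j$th column of $X$. With $(X,W)$ fixed, the function $\imath_p-\|X\beta^\star\|^2/(2\Delta)$ is concave in $\beta^\star$. Changing $\beta_j^\star$ by $\delta$ therefore increases $\imath_p$ by at most
\begin{align*}
\frac{|\delta|}{\sqrt\Delta}\,\bigl|\langle X_j,\E_\Pi w^1\rangle\bigr|+\frac{\delta^2}{2\Delta}\|X_j\|^2 .
\end{align*}
By Jensen's inequality and exchangeability, $\E\langle X_j,\E_\Pi w^1\rangle^4\le\E\langle X_j,w\rangle^4\le C$. When $\beta_j^\star$ is resampled, $\delta$ has a finite fourth moment and is independent of $X$. The last display then has a bounded second moment, and the one-sided Efron--Stein inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}

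\bibitem{amaro} J.~M.~G. Amaro de Matos and J.~F. Perez. Fluctuations in the Curie--Weiss version of the random field Ising model. \emph{J. Stat. Phys.} 62, 1991.

\bibitem{amru} A.~Amraoui, A.~Montanari, T.~Richardson and R.~Urbanke. Finite-length scaling for iteratively decoded LDPC ensembles. \emph{IEEE Trans. Inf. Theory} 55, 2009.

\bibitem{bkmmz} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci. USA} 116, 2019.

\bibitem{barbiermacris} J.~Barbier and N.~Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields} 174, 2019.

\bibitem{bmdk} J.~Barbier, N.~Macris, M.~Dia and F.~Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. \emph{IEEE Trans. Inf. Theory} 66, 2020.

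\bibitem{cflm} M.~Celentano, Z.~Fan, L.~Lin and S.~Mei. Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. arXiv:2311.08442, 2023.

\bibitem{chenissa} H.-B. Chen and V.~Issa. Differentiability and overlap concentration in optimal Bayesian inference. arXiv:2501.08786, 2025.

\bibitem{cdp} W.-K. Chen, P.~Dey and D.~Panchenko. Fluctuations of the free energy in the mixed $p$-spin models with external field. \emph{Probab. Theory Related Fields} 168, 2017.

\bibitem{dghl} H.~Du, S.~Gong, B.~Huang and Z.~Li. Free energy fluctuations of symmetric perceptron models up to and including criticality. arXiv:2610.31736, 2026.

\bibitem{ekj} A.~El Alaoui, F.~Krzakala and M.~I. Jordan. Fundamental limits of detection in the spiked Wigner model. \emph{Ann. Statist.} 48, 2020.

\bibitem{evans} L.~C. Evans. \emph{Partial Differential Equations}, second edition. American Mathematical Society, 2010.

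\bibitem{guerratoninelli} F.~Guerra and F.~L. Toninelli. Central limit theorem for fluctuations in the high temperature region of the Sherrington--Kirkpatrick spin glass model. \emph{J. Math. Phys.} 43, 2002.

\bibitem{gsv} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory} 51, 2005.

\bibitem{guoverdu} D.~Guo and S.~Verd\'u. Randomly spread CDMA: asymptotics via statistical physics. \emph{IEEE Trans. Inf. Theory} 51, 2005.

\bibitem{gurvits} L.~Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron. J. Combin.} 15, 2008.

\bibitem{hoydis} J.~Hoydis, R.~Couillet and P.~Piantanida. The second-order coding rate of the MIMO quasi-static Rayleigh fading channel. \emph{IEEE Trans. Inf. Theory} 61, 2015.

\bibitem{kulske} G.~Iacobelli and C.~K\"ulske. Metastates in finite-type mean-field models: visibility, invisibility, and random restoration of symmetry. \emph{J. Stat. Phys.} 140, 2010.

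\bibitem{korada} S.~B. Korada and N.~Macris. Tight bounds on the capacity of binary input random CDMA systems. \emph{IEEE Trans. Inf. Theory} 56, 2010.

\bibitem{liuyu} J.~Liu and Z.~Yu. TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models. arXiv:2609.20577, 2026.

\bibitem{mourrat} J.-C. Mourrat. Hamilton--Jacobi equations for mean-field disordered systems. \emph{Ann. H. Lebesgue} 4, 2021.

\bibitem{payaro} M.~Payar\'o and D.~P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inf. Theory} 55, 2009.

\bibitem{qiusen} J.~Qiu and S.~Sen. The TAP free energy for high-dimensional linear regression. \emph{Ann. Appl. Probab.} 33, 2023.

\bibitem{reeves} G.~Reeves and H.~D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inf. Theory} 65, 2019.

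\bibitem{tanaka} T.~Tanaka. A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. \emph{IEEE Trans. Inf. Theory} 48, 2002.

\end{thebibliography}

\end{document}
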